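# Sharp Learning Curves for Support Vector Machines: When Is Margin Maximization Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Source and capacity conditions determine the learning curves of kernel ridge regression. For the support vector machine (SVM), the corresponding curves have been predicted only by non-rigorous calculations, together with the conjecture that margin maximization is the optimal tuning when labels are noiseless. We determine the error of the SVM up to constant factors under Gaussian design with eigenvalues of order $k^{-\alpha}$. The result holds for every target, simultaneously along the regularization path, and allows small label noise. It shows that the SVM behaves like ridge regression with an explicit effective ridge and an explicit self-induced noise. The conjecture holds for every target when $\alpha\ge2$, and fails for every target in the kernel space when $\alpha<2$. In the latter case we find the exponent of the optimally tuned SVM. We also prove that adding a small linear term to the hinge loss extends minimax optimality from source exponent $1/2$ to source exponent $1$.

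## 1. Introduction

The SVM (Cortes & Vapnik, 1995) is the standard kernel classifier, yet its learning curves are less well understood than those of kernel ridge regression (KRR). For KRR, the rate is governed by the decay $\alpha$ of the kernel spectrum and the smoothness $r$ of the target (Caponnetto & De Vito, 2007; Cui et al., 2021). The SVM has no closed form. Moreover, when labels are noiseless and the classes touch, the population hinge risk has no minimizer in the kernel space around which to expand.

Cui et al. (2023) studied this problem under Gaussian design. They extrapolated equations from the proportional limit to infinite dimension, and predicted that the max-margin classifier has error of order

$$n^{-\frac{\alpha\min(r,1/2)}{1+\alpha\min(r,1/2)}}. \tag{1}$$

They left the validity of the extrapolation as a conjecture. They also argued that vanishing regularization is optimal for targets outside the kernel space, and conjectured that it remains optimal for targets inside it. Deciding this requires upper and lower bounds along the whole regularization path. *What is the learning curve of the SVM at a given regularization, and is margin maximization the best choice when labels are noiseless?*

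We answer both questions. Up to constants, the squared angle between the SVM and the target is the risk of a ridge regression whose noise variance is the width of the margin. Regularizing lowers the effective dimension and widens the margin. The two effects balance exactly at $\alpha=2$.

### 1.1. Our Contributions

**A two-sided learning curve.** Theorem 3.4 gives matching upper and lower bounds without any smoothness assumption on the target. Prediction (1) is a special case, with a logarithmic correction at $r=1/2$.

**A sharp threshold for margin maximization.** Theorem 3.7 proves the optimality conjecture for $\alpha\ge2$ and disproves it for $\alpha<2$. For smooth targets and $\alpha$ near $1$, tuning raises the exponent from about $1/3$ to about $2/5$.

**A loss with later saturation.** Theorem 3.8 shows that a leaky hinge loss is minimax optimal for $r\in(1/2,1]$, where even the tuned SVM is suboptimal.

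### 1.2. Related work

**Upper bounds for the SVM.** Oracle inequalities control the classification error through the excess hinge risk (Steinwart & Scovel, 2007; Blanchard et al., 2008; Steinwart & Christmann, 2008). Distribution-free margin bounds (Hanneke & Kontorovich, 2026) do not use the spectrum. Neither approach gives lower bounds for a given target.

**Gaussian design.** Exact asymptotics are known when the dimension is proportional to the sample size (Montanari et al., 2019; Loureiro et al., 2021). In that regime, replica calculations of Risau-Gusman & Gordon (2002) already indicated that a soft margin can help on realizable tasks. In dimension $d$, logistic regression with small noise $\nu$ has angular error of order $\sqrt{\nu d/n}$, up to logarithms (Kuchelmeister & van de Geer, 2024; see also Hsu & Mazumdar, 2024). Our variance term has this form, with the margin width in place of $\nu$.

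**Least squares approximation for non-smooth losses.** Lian (2022) and Wang & Feng (2024) obtain capacity-dependent upper bounds for kernel quantile regression. Wang & Feng compare the estimator with a noiseless ridge fit and use a calibration inequality that tolerates the error of this fit. We use this technique as well. Here the scale of the fit diverges, the curvature comes from a vanishing fraction of the sample, and lower bounds are also needed.

## 2. Methodology

### 2.1. Preambles

We identify a function with its coefficients $w\in\ell_2$ in the eigenbasis of the kernel, whose eigenvalues are $\mu_k$. The kernel space is

$$\mathcal H=\Big\{w:\ \|w\|_{\mathcal H}^2=\sum_k w_k^2/\mu_k<\infty\Big\}.$$

Under Gaussian design, an input is a sequence $z$ of independent standard normal variables, and $w$ predicts the sign of $\langle w,z\rangle$. We observe $n$ independent copies of $(z,y)$, where

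$$y=\operatorname{sign}(\langle\theta,z\rangle+\nu\varepsilon).$$

The target $\theta\in\ell_2$ is a unit vector that need not belong to $\mathcal H$. The variable $\varepsilon$ is an independent standard normal, and $\nu\in[0,1]$.

Let $\phi(w)$ be the angle between $w$ and $\theta$. The misclassification probability is $\pi^{-1}\arccos(\cos\phi(w)/\sqrt{1+\nu^2})$. Its excess over the Bayes risk therefore satisfies

$$\mathcal E(w)\asymp\frac{\phi(w)^2}{\phi(w)+\nu}, \tag{2}$$

and $\mathcal E(w)=\phi(w)/\pi$ when $\nu=0$. Here $\asymp$ denotes equality up to constant factors.

### 2.2. Kernel Support Vector Machines

Write $\ell(x)=(1-x)_+$ and $L(w)=\sum_{i=1}^n\ell(y_i\langle w,z_i\rangle)$. For $\lambda>0$, the SVM is

$$\hat w_\lambda=\operatorname*{argmin}_{w\in\mathcal H}\ L(w)/n+\lambda\|w\|_{\mathcal H}^2 .$$

Its limit $\hat w_0$ is the max-margin classifier, which minimizes $\|w\|_{\mathcal H}$ subject to $L(w)=0$.

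## 3. Theoretical Guarantee

We first introduce the quantities that describe the learning curve. We then recall the existing rates and state our results.

**Definition 3.1 (Ridge approximation and effective dimension).** For $t>0$, let $\theta_t$ minimize $\|w-\theta\|^2+t\|w\|_{\mathcal H}^2$ subject to $\langle w,\theta\rangle=1$. Let $A(t)$ be the minimum value, and set

$$B(t)=\|\theta_t-\theta\|,\qquad \Delta(t)=\sqrt{\nu^2+A(t)},\qquad \mathcal N(t)=\sum_k\frac{\mu_k}{\mu_k+t}.$$

The vector $\theta_t$ is the rescaled population ridge fit. With $T_k=t/(\mu_k+t)$ and $\bar T=\sum_k\theta_k^2T_k$, its coordinates are $\theta_k(1-T_k)/(1-\bar T)$, and

$$A(t)=\frac{\bar T}{1-\bar T},\qquad B(t)^2=\frac{\sum_k\theta_k^2(T_k-\bar T)^2}{(1-\bar T)^2}. \tag{3}$$

**Assumption 3.2 (Capacity condition).** For some $\alpha>1$ and $b\ge1$, we have $b^{-1}k^{-\alpha}\le\mu_k\le bk^{-\alpha}$ for all $k$.

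This is assumed throughout. It gives $\mathcal N(t)\asymp t^{-1/\alpha}$ for $t\le b$.

**Assumption 3.3 (Source condition).** For some $r>0$, the coordinates of the target satisfy $\theta_k^2\asymp k^{-1-2\alpha r}$. We write $\bar r=\min(r,1)$.

This is the model of Cui et al. (2023), and $\theta\in\mathcal H$ exactly when $r>1/2$. We use it only to evaluate exponents.

### 3.1. Existing Learning Rates for the SVM

For $\nu=0$ and $r>1/2$, Cui et al. (2023) adapt a bound of Steinwart & Christmann (2008) and obtain the exponent $\min\{1/2,\alpha/(3+\alpha)\}$. This is smaller than the predicted exponent $\alpha/(2+\alpha)$. The bound does not cover $r\le1/2$, and an upper bound alone cannot rank two values of $\lambda$.

### 3.2. Sharp Learning Rates for the SVM

Define the effective ridge by

$$\kappa=\kappa(n,\lambda)=\min\{t>0:\ t\Delta(t)\ge\lambda\ \text{ and }\ n\Delta(t)\ge\mathcal N(t)\},$$

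and put $\Delta=\Delta(\kappa)$. Let $\mathcal L_n=[0,(\log n)^{-2\alpha}]$. For large $n$, this range contains every polynomially decaying choice of $\lambda$.

**Theorem 3.4 (Learning curve).** There are constants $\Delta_0,n_0>0$ such that the following holds for every $\theta$, $\nu$ and $n\ge n_0$. With probability at least $1-n^{-2}$, simultaneously for all $\lambda\in\mathcal L_n$ with $\Delta\le\Delta_0$,

$$\phi(\hat w_\lambda)^2\asymp B(\kappa)^2+\Delta\,\frac{\mathcal N(\kappa)}{n}.$$

For larger $\lambda$ with $\Delta\le\Delta_0$, both bounds hold up to an additive term $C\Delta\log n/n$. All constants depend only on $\alpha$ and $b$.

The right side is the squared bias plus the variance of a ridge regression with ridge $\kappa$ and noise variance $\Delta$. This noise is positive even when $\nu=0$. Since the bounds are simultaneous, they also cover data-dependent choices of $\lambda$.

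For a fixed target and $\nu<\Delta_0$, the condition $\Delta\le\Delta_0$ holds on all of $\mathcal L_n$ once $n$ is large. The next three results refer to such $n$, to $\lambda\in\mathcal L_n$, and to the event of Theorem 3.4. Their constants may depend on the target.

**Corollary 3.5 (Noiseless case).** Suppose that Assumption 3.3 holds and $\nu=0$.

1. If $r<1/2$, then $\mathcal E(\hat w_\lambda)\asymp\lambda^{r/(1+r)}+n^{-\alpha r/(1+\alpha r)}$.
2. If $r>1/2$ and $r\neq1$, then, with $\bar\lambda=\max\{\lambda,n^{-3\alpha/(2+\alpha)}\}$,
$$\mathcal E(\hat w_\lambda)\asymp\bar\lambda^{2\bar r/3}+n^{-1/2}\bar\lambda^{(\alpha-2)/(6\alpha)}.$$
3. The error $\mathcal E(\hat w_0)$ has the order (1) for all $r\ne1/2$. For $r=1/2$, it has order $(n^{-\alpha}\log n)^{1/(2+\alpha)}$.

**Corollary 3.6 (Noisy case).** Suppose that Assumption 3.3 holds with $r\ne1$, and fix $0<\nu<\Delta_0$. Then $\mathcal E(\hat w_0)\asymp\nu$. With constants depending on $\nu$, we also have $\inf_\lambda\mathcal E(\hat w_\lambda)\asymp n^{-2\alpha\bar r/(1+2\alpha\bar r)}$.

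### 3.3. Refined Analysis: Beyond Margin Maximization

**Theorem 3.7 (Threshold at $\alpha=2$).** Let $\nu=0$.

1. If $\alpha\ge2$, then $\mathcal E(\hat w_0)\le C\inf_\lambda\mathcal E(\hat w_\lambda)$ for every target, where $C$ depends only on $\alpha$ and $b$.
2. If $\alpha<2$, then $\inf_\lambda\mathcal E(\hat w_\lambda)/\mathcal E(\hat w_0)\to0$ for every target $\theta\in\mathcal H$.
3. If $\alpha<2$ and Assumption 3.3 holds with $r>1/2$ and $r\ne1$, then
$$\inf_\lambda\mathcal E(\hat w_\lambda)\asymp n^{-\frac{2\alpha\bar r}{4\alpha\bar r+2-\alpha}},$$
and this order is attained at $\lambda=n^{-3\alpha/(4\alpha\bar r+2-\alpha)}$.

The exponent in part 3 exceeds the max-margin exponent by

$$\frac{\alpha(2\bar r-1)(2-\alpha)}{(2+\alpha)(4\alpha\bar r+2-\alpha)}>0.$$

### 3.4. Extension to the Leaky Hinge Loss

The hinge loss ties the margin width to the ridge, since $\Delta\ge\sqrt{\kappa/b}$. A reward for the average margin removes this constraint. Such a reward is one ingredient of the large margin distribution machine of Zhang & Zhou (2014). Consider

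$$\tilde w=\operatorname*{argmin}_{w\in\mathcal H}\ \frac1n\sum_{i=1}^n\big[\ell(y_i\langle w,z_i\rangle)-t\,y_i\langle w,z_i\rangle\big]+\lambda\|w\|_{\mathcal H}^2 .$$

**Theorem 3.8.** Let $\nu=0$ and $r\in(1/2,1]$. Suppose that $\|\theta\|_{\mathcal H}\le R$ and $B(x)\le Rx^r$ for $x\le1$. Let $t$ be the largest power of two not exceeding $n^{-\alpha/(1+\alpha r)}$, and let $\lambda=Dt^{1+r}$ for a sufficiently large constant $D$. For large $n$, with probability at least $1-n^{-2}$,

$$\mathcal E(\tilde w)\le Cn^{-\alpha r/(1+\alpha r)}.$$

The constants depend only on $\alpha,b,r,R$.

A standard application of Fano's inequality gives the benchmark. Let $\Theta_r$ be the set of unit vectors with $\sum_k\theta_k^2\mu_k^{-2r}\le2b^{2r}$.

**Proposition 3.9.** Let $\nu=0$ and $r>0$. For large $n$, every learning algorithm has expected error at least $cn^{-\alpha r/(1+\alpha r)}$ for some $\theta\in\Theta_r$.

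We have $T_k\le(t/\mu_k)^q$ for $q\in[0,1]$. By (3), this gives $A(t)\le Ct^{2r}$ for small $t$ on $\Theta_r$ when $r\le1/2$, so $\hat w_0$ is minimax optimal there. When $r\in(1/2,1]$, it gives the hypotheses of Theorem 3.8, so $\tilde w$ is minimax optimal.

## 4. Comparisons to Related Work

Table 1 lists the exponents for noiseless labels, ignoring logarithms at $r\in\{1/2,1\}$.

**Table 1.** Exponents of the classification error, with $r'=\min(r,1/2)$.

| Method | Range | Exponent | Status |
|---|---|---|---|
| SVM (Steinwart & Christmann, 2008) | $r>1/2$ | $\min\{\frac12,\frac{\alpha}{3+\alpha}\}$ | upper bound |
| Max-margin (Cui et al., 2023) | $r>0$ | $\frac{\alpha r'}{1+\alpha r'}$ | predicted |
| Tuned ridge classifier (Cui et al., 2023) | $r>0$ | $\frac{\alpha\bar r}{1+2\alpha\bar r}$ | predicted |
| **Max-margin** | $r>0$ | $\frac{\alpha r'}{1+\alpha r'}$ | two-sided |
| **Tuned SVM** | $r<1/2$ or $\alpha\ge2$ | $\frac{\alpha r'}{1+\alpha r'}$ | two-sided |
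| **Tuned SVM** | $r>1/2$ and $\alpha<2$ | $\frac{2\alpha\bar r}{4\alpha\bar r+2-\alpha}$ | two-sided |
| **Leaky hinge** | $1/2<r\le1$ | $\frac{\alpha r}{1+\alpha r}$ | minimax on $\Theta_r$ |

The proof has two main parts.

**Comparison at the estimator's own scale.** We first show that $m=\langle\hat w_\lambda,\theta\rangle$ has order $1/\Delta$. We then compare $\hat w_\lambda$ with $m\theta_t$ for this same random $m$. The leading hinge loss $L(m\theta)$ cancels. What remains behaves like a least squares problem on the roughly $n\Delta$ points near the margin.

**Lower bounds from a smaller ridge.** Taking $t\asymp\kappa$ gives the upper bound. For the lower bound, we take $t$ to be a small multiple of $\kappa$ and improve $m\theta_t$ by one gradient step. A vector too closely aligned with $\theta$ cannot match the objective value of this competitor.

## 5. Conclusion

We determined the learning curve of the SVM up to constants under Gaussian design with a power-law spectrum. With noiseless labels, margin maximization is optimal for all targets if and only if $\alpha\ge2$. The analysis requires a small effective noise $\Delta$, and it uses the independence of orthogonal Gaussian projections. Exact constants and non-Gaussian features remain open.

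## A. Proofs of the Learning Rates for the SVM

### A.1. Notation

The constants $c,C>0$ may change from line to line, and $n$ is large. "With high probability" (w.h.p.) means with probability at least $1-n^{-p}$ for any prescribed $p$, with constants depending on $p$. Union bounds over polynomially many events are therefore allowed. The letter $h$ denotes a standard normal variable or vector.

Put $u_t=\theta_t-\theta$, $\|w\|_t^2=\|w\|^2+t\|w\|_{\mathcal H}^2$, and $\mathcal N_+(t)=\mathcal N(t)+\log n$. To each $w\in\mathcal H$ we associate

$$m=\langle w,\theta\rangle,\qquad v=w-m\theta,\qquad s=\|v\|,$$
$$\delta_t=w-m\theta_t,\qquad\beta_t=|m|B(t),\qquad\sigma_t^2=\|\delta_t\|_t^2+\beta_t^2 .$$

Then $v=mu_t+\delta_t$, and both summands are orthogonal to $\theta$. Hence $s\le\sqrt2\sigma_t$. If $m>0$, then $\tan\phi(w)=s/m$.

Let $a_i=y_i\langle\theta,z_i\rangle$ and $\zeta_i=y_i(z_i-\langle\theta,z_i\rangle\theta)$. The $\zeta_i$ are standard Gaussian on $\theta^\perp$ and independent of the $a_i$, and

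$$y_i\langle w,z_i\rangle=ma_i+\langle v,\zeta_i\rangle.$$

With $\Phi$ the standard normal distribution function, $a_i$ has density $2\Phi'(a)\Phi(a/\nu)$, which is half-normal when $\nu=0$. This density is at most $1$, and it is at least $c$ on $(-\min(2\nu,1),1]$. Also, $P(a_i\le x)\le x+\nu$ for $x\ge0$.

Let $\mathcal T$ be the set of powers of two $t\ge n^{-2\alpha}$ with $A(t)\le1$.

### A.2. Error Decomposition

**Lemma A.1.** The function $A$ is concave and nondecreasing, with $A(0+)=0$ and $A(t)\ge\max\{t/b,B(t)^2\}$. The function $B$ is nondecreasing, and $B(t)/t$ is nonincreasing. For every $w\in\mathcal H$,

$$s^2+t\|w\|_{\mathcal H}^2=m^2A(t)+\|\delta_t\|_t^2, \tag{4}$$
$$t\|w\|_{\mathcal H}^2-t\|m\theta_t\|_{\mathcal H}^2=\sigma_t^2-s^2\ge t\|\delta_t\|_{\mathcal H}^2-2\beta_t\sigma_t. \tag{5}$$

*Proof.* The function $A$ is a minimum of increasing affine functions. Its limit at zero follows from (3), and its lower bound follows from $b\|\theta_t\|_{\mathcal H}^2\ge\|\theta_t\|^2\ge1$.

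The vector $\theta_t$ minimizes $\|w\|_t^2$ subject to $\langle w,\theta\rangle=1$, with value $1+A(t)$. Thus

$$\langle u_t,\delta\rangle+t\langle\theta_t,\delta\rangle_{\mathcal H}=0\quad\text{for all }\delta\in\mathcal H\cap\theta^\perp.$$

Pythagoras' theorem for $\|\cdot\|_t$ gives (4), and hence the equality in (5). The inequality follows by expanding $s^2=\|mu_t+\delta_t\|^2$.

Finally, take $\delta=u_t-u_{t'}$. Then $\langle u_t/t-u_{t'}/t',\delta\rangle=-\|\delta\|_{\mathcal H}^2\le0$. By Cauchy–Schwarz,

$$(B(t)-B(t'))\,(B(t)/t-B(t')/t')\le0,$$

which gives both monotonicity claims. ∎

In particular, $|\mathcal T|\le C\log n$. Every $t\in\mathcal T$ satisfies $t\le b$, $\|\theta_t\|_{\mathcal H}\le n^\alpha$, and $\sigma_t^2\le2b\|w\|_{\mathcal H}^2$.

### A.3. Error Bounds

#### A.3.1. Empirical Error

**Lemma A.2.** W.h.p., every interval $J$ satisfies

$$\tfrac12nP(a_1\in J)-C\log n\le\#\{i:a_i\in J\}\le2nP(a_1\in J)+C\log n.$$

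Moreover, $\sum_i(a_i)_-^2\le C\nu^2(n\nu+\log n)$, and $|a_i|\le n$ and $\sum_k\mu_kz_{ik}^2\le n$ for all $i$.

*Proof.* Divide the line into $n$ intervals of equal probability. The first claim follows from Chernoff's bound applied to unions of consecutive intervals. The second is trivial for $\nu=0$. For $\nu>0$, it follows from Markov's inequality and $E\exp((a_1)_-^2/(4\nu^2))\le1+C\nu$. The last claims are Gaussian tail bounds. ∎

Below we condition on values of $(a_i)$ that satisfy this lemma. The last two bounds also allow us to discretize $m$. If $t\in\mathcal T$ and $\delta_t$ are fixed, all the loss sums below are $n^C$-Lipschitz in $m$. Rounding $m$ to a grid of polynomial size then changes them by at most $n^{-1}$.

Let $\bar\ell(x,s)=E\,\ell(x+sh)$.

**Lemma A.3.** W.h.p., for all $t\in\mathcal T$, all sets of the form $I=\{i:a_i\le\rho\}$, and all $w$ with $\|w\|_{\mathcal H}\le n^\alpha$,

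$$L(w)\ge\sum_{i\in I}\bar\ell(ma_i,s)-C\sqrt{|I|\mathcal N_+(t)}\,\sigma_t-1. \tag{6}$$

Also, for all $t\in\mathcal T$ and $w\in\mathcal H$,

$$\Big|\sum_{i=1}^n\langle v,\zeta_i\rangle\Big|\le C\sqrt{n\mathcal N_+(t)}\,\sigma_t. \tag{7}$$

*Proof.* By Cauchy–Schwarz,

$$E\sup_{\|\delta\|_t\le1}\langle\delta,z\rangle\le\sqrt{\mathcal N(t)}. \tag{8}$$

Lemma C.1, together with a Gaussian tail bound in the direction $u_t$, now gives (7).

For (6), fix $t$, $I$, $m$ and $U\ge|m|B(t)$. Let $Z$ be the supremum of

$$\Big|\sum_{i\in I}\big[\ell(ma_i+\langle mu_t+\delta,\zeta_i\rangle)-\bar\ell(ma_i,\|mu_t+\delta\|)\big]\Big|$$

over $\delta\perp\theta$ with $\|\delta\|_t\le U$. At $\delta=0$, this quantity has mean at most $U\sqrt{|I|}$. By Lemma C.2 and (8), the increments from $\delta=0$ contribute at most $4U\sqrt{|I|\mathcal N(t)}$ to $EZ$. Since $Z$ is $2U\sqrt{|I|}$-Lipschitz in $(\zeta_i)$, we get $Z\le CU\sqrt{|I|\mathcal N_+(t)}$ w.h.p.

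Take a union bound over $t$, the at most $n+1$ sets $I$, the grid for $m$, and the powers of two $U\in[n^{-C},n^C]$. Given $w$, round $m$ toward zero and round $\sigma_t$ up to such a $U$. Dropping the nonnegative losses outside $I$ proves (6). ∎

#### A.3.2. Calibration Error

Fix a constant $M\ge1$. Call $(m,t)$ *$M$-admissible* if

$$t\in\mathcal T,\qquad2\le m\le n/\log^2n,\qquad m\nu\le M,\qquad mB(t)\le M.$$

Constants in the next two lemmas may depend on $M$. Write $n_m=n/m$. For admissible pairs, Lemma A.2 and the bound $\ell(x)\le(2+x_-^2)\mathbf 1\{x<1\}$ give

$$\#\{i:ma_i<1\}\asymp n_m,\qquad L(m\theta)\le Cn_m. \tag{9}$$

**Lemma A.4.** W.h.p., for all $w$ and $t$ such that $\|w\|_{\mathcal H}\le n^\alpha$ and $(m,t)$ is $M$-admissible,

$$L(w)-L(m\theta)\ge cn_m\min(s,s^2)-C\sqrt{n_m\mathcal N_+(t)}\,\sigma_t-C\log n.$$

*Proof.* Use (6) with $I=\{i:a_i\le2/m\}$. Then $|I|\le Cn_m$ and $\sum_{i\in I}\ell(ma_i)=L(m\theta)$. By the symmetry of $h$,

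$$\bar\ell(x,s)-\ell(x)=E(sh-|1-x|)_+\ge0.$$

Every index with $|1-ma_i|\le\min(s,1)$ lies in $I$ and contributes at least $sE(h-1)_+$. There are at least $cn_m\min(s,1)-C\log n$ such indices. This proves the claim for $s\le1$. For $s>1$, the count is at least $cn_m$, because $n_m\ge\log^2n$. ∎

#### A.3.3. Approximation Error

For a given $t$, let $V_d$ be a fixed $d$-dimensional subspace of the span of the first $d+2$ coordinates that is orthogonal to $\theta$ and $\theta_t$. Let $\Pi$ be the projection onto it. For $e\in V_d$, identity (4) gives

$$\|m\theta_t+e\|_{\mathcal H}^2=\|m\theta_t\|_{\mathcal H}^2+\|e\|_{\mathcal H}^2,\qquad\|e\|_{\mathcal H}^2\le Cd^\alpha\|e\|^2. \tag{10}$$

**Lemma A.5.** W.h.p., for all $M$-admissible $(m,t)$ and all integers $0\le d\le n_m$, there is $e\in V_d$ with $\|e\|^2\le Cd/n_m$ and

$$L(m\theta_t+e)\le L(m\theta)+C(n_m\beta_t^2+\log n)-cd.$$

*Proof.* By discretization, it suffices to treat fixed $m,t,d$. Let $J=\{i:ma_i<1\}$ and $S=\sum_{i\in J}\Pi\zeta_i$.

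Suppose first that $d\ge C_1\log n$ for a large $C_1$. Then w.h.p. $\|S\|/\sqrt{d|J|}\in[1/2,2]$. Take $e=\tau S/\|S\|$, where $\tau=\gamma\sqrt{d/|J|}$ and $\gamma\in(0,1]$ is chosen below. Put $\xi_i=\langle mu_t+e,\zeta_i\rangle$. Checking the cases $x<1$ and $x\ge1$ gives the following form of Knight's (1998) decomposition:

$$\ell(x+\xi)-\ell(x)\le-\xi\mathbf 1\{x<1\}+(|\xi|-|1-x|)_+.$$

Therefore

$$L(m\theta_t+e)-L(m\theta)\le-\sum_{i\in J}\xi_i+Q,\qquad Q=\sum_{i=1}^n(|\xi_i|-|1-ma_i|)_+.$$

The sum $\sum_{i\in J}\xi_i$ equals $\tau\|S\|$ plus a centered normal variable of variance $|J|\beta_t^2$. W.h.p., it is at least $\gamma d/2-C(n_m\beta_t^2+\log n)$.

Given $S$, the vector $(\xi_i)$ is Gaussian. Its means are $\tau\|S\|\mathbf 1\{i\in J\}/|J|\le C\tau$. Since $u_t\perp V_d$, its covariance matrix is

$$\beta_t^2\,\mathrm{Id}+\tau^2\big(\mathrm{Id}-\mathbf 1_J\mathbf 1_J^\top/|J|\big)\preceq q^2\,\mathrm{Id},\qquad q^2=\beta_t^2+\tau^2\le C.$$

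The function $\exp Q$ is convex in $(\xi_i)$. By Jensen's inequality, raising the covariance to $q^2\,\mathrm{Id}$ can only increase its mean. With $Y=q(C+|h|)$, Lemma A.2 then gives

$$\begin{aligned}E[\exp Q\mid S]&\le\prod_iE\exp\big((Y-|1-ma_i|)_+\big)\\&\le\exp\Big(E\big[Y\exp(Y)\,\#\{i:|1-ma_i|<Y\}\big]\Big)\le\exp\big(C(n_mq^2+\log n)\big).\end{aligned}$$

Thus w.h.p. $Q\le C(n_m\beta_t^2+\gamma^2d+\log n)$, where $C$ does not depend on $\gamma$. A small constant $\gamma$ proves the claim.

If $d<C_1\log n$, apply the same argument with $e=0$ and $\tau=0$, and absorb $cd$ into $C\log n$. ∎

**Lemma A.6.** For a fixed $1$-admissible pair $(m,t)$, w.h.p. there is $w'$ with $L(w')=0$ and $\|w'\|_{\mathcal H}^2\le\|m\theta_t\|_{\mathcal H}^2+Cn_m^\alpha$.

*Proof.* Let $d=\lceil C_2n_m\rceil$, and let $G$ be the $n\times d$ standard Gaussian matrix with rows $\Pi\zeta_i$. It is independent of the vector $g$ with entries $g_i=1-ma_i-\langle mu_t,\zeta_i\rangle$. By (10), it suffices to find $e\in V_d$ with $\|e\|\le1$ and $Ge\ge g$ coordinatewise.

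If there is none, convex separation gives a unit vector $p\ge0$ with $\|G^\top p\|<\langle p,g\rangle$. By Lemma C.3, this has probability at most

$$2P\big(\|h'\|\le\|(g-h)_+\|\big),$$

where $h\in\mathbb R^n$ and $h'\in\mathbb R^d$ are independent standard Gaussian vectors.

The variables $g_i-h_i$ are independent normals with means $1-ma_i$ and variances at most $2$. With $Y=1+\sqrt2|h_1|$, Lemma A.2 gives

$$E\|(g-h)_+\|^2\le2E\big[Y^2\#\{i:ma_i<Y\}\big]+2m^2\sum_i(a_i)_-^2\le Cn_m.$$

By Lemma C.1 and $n_m\ge\log^2n$, w.h.p. $\|(g-h)_+\|\le C\sqrt{n_m}$ and $\|h'\|\ge\sqrt d/2$. A large $C_2$ completes the proof. ∎

### A.4. Proof of Theorem 3.4

We work on the events above, so the argument is deterministic and applies to all $\lambda$ at once. Fix $\lambda$ with $\Delta\le\Delta_0$, and let $m,s,\beta_t,\sigma_t$ refer to $w=\hat w_\lambda$.

By definition, $\lambda\le\kappa\Delta$ and $\mathcal N(\kappa)\le n\Delta$, and at least one of these is an equality. Since $\kappa\le b\Delta^2$, we obtain

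$$\kappa\ge cn^{-\alpha},\qquad n\Delta\ge cn^{2/(2+\alpha)}. \tag{11}$$

Let $t_0$ be the power of two in $(\kappa/2,\kappa]$. We only use values $t=2^jt_0$ with $|j|$ bounded by a constant. By Lemma A.1 and (11), they belong to $\mathcal T$ when $\Delta_0$ is small and $n_0$ is large. These two constants are chosen last.

**Step 1: Norm and training loss.** Let $m_0=1/\Delta$. The pair $(m_0,t_0)$ is $1$-admissible, and $\kappa\|m_0\theta_{t_0}\|_{\mathcal H}^2\le2$.

If $\lambda=\kappa\Delta$, compare $w$ with $m_0\theta_{t_0}$. Its loss is at most $Cn\Delta$, by (9) and Lemma A.5 with $d=0$.

Otherwise $n\Delta=\mathcal N(\kappa)$, and $\kappa=\kappa(n,0)$ does not depend on $\lambda$. Compare $w$ with the vector of Lemma A.6, which has zero loss and squared norm at most $2/\kappa+C\mathcal N(\kappa)^\alpha\le C/\kappa$.

In both cases, including $\lambda=0$,

$$\kappa\|w\|_{\mathcal H}^2\le C,\qquad L(w)\le Cn\lambda/\kappa\le Cn\Delta. \tag{12}$$

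In particular, $\|w\|_{\mathcal H}\le n^\alpha$. Identities (4) and (5) give

$$m^2A(t_0)\le s^2+C,\qquad\sigma_t^2\le s^2+Ct/\kappa. \tag{13}$$

**Step 2: The scale of the estimator.** Let $X=s+|m|\Delta$ and $I=\{i:a_i\le\Delta\}$, so that $|I|\le Cn\Delta$. We claim that $\sum_{i\in I}\bar\ell(ma_i,s)\ge cn\Delta X$ whenever $X$ exceeds a large constant.

- If $\nu\ge\Delta/2$, each of the intervals $\pm[\Delta/2,\Delta]$ contains at least $cn\Delta$ of the $a_i$. On one of them, $\bar\ell(ma_i,s)\ge E(|m|\Delta/2+sh)_+\ge cX$.
- If $\nu<\Delta/2$, then $A(t_0)\ge3\Delta^2/8$. By (13), $X\le C(s+1)$, so $X\le Cs$ for large $X$. Each $a_i\in[0,\Delta]$ then satisfies $\bar\ell(ma_i,s)\ge E(sh-Cs)_+\ge cX$, and there are at least $cn\Delta$ such points.

For such $X$, apply (6) with $t=Dt_0$, where $D$ is a power of two. By (11)–(13),

$$cX\le C+\big(CD^{-1/(2\alpha)}+o(1)\big)\big(X+C\sqrt D\big).$$

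A large constant $D$ gives $X\le C$. Hence $\sigma_{t_0}\le C$ as well.

Next suppose that $mD'\Delta\le1/2$ for a constant $D'\ge1$. Every $a_i\in[0,D'\Delta]$ then has $\bar\ell(ma_i,s)\ge1/2$. Applying (6) with $\rho=D'\Delta\le1$ and $t=t_0$ gives $cD'\le C+C\sqrt{D'}$, which is false for large $D'$. We conclude that

$$s\le C,\qquad m\asymp1/\Delta,\qquad n_m\asymp n\Delta,\qquad\phi(w)\asymp s\Delta. \tag{14}$$

In particular, there is a constant $M$ such that $(m,t)$ is $M$-admissible for all $t\le t_0$ in $\mathcal T$.

**Step 3: The comparison inequality.** Let $\lambda>0$ and $t\le t_0$. Take $e$ from Lemma A.5 with $d=\lfloor c_1\mathcal N(\kappa)\rfloor$, which is at most $n_m$ for small $c_1$. By (10), its additional penalty satisfies

$$n\lambda\|e\|_{\mathcal H}^2\le C\lambda m\,d^{1+\alpha}\le C\kappa\,d^{1+\alpha}\le Cc_1^\alpha d.$$

For small $c_1$, this is at most half of the gain $cd$ in Lemma A.5.

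The objective at $w$ is at most the objective at $m\theta_t+e$. Put $W=n\lambda/t$. Lemmas A.4 and A.5, identity (5), and $s\le C$ give

$$W(\sigma_t^2-s^2)+cn_ms^2+c\mathcal N(\kappa)\le C\sqrt{n_m\mathcal N_+(t)}\,\sigma_t+Cn_m\beta_t^2+C\log n. \tag{15}$$

The constants do not depend on $t$.

**Step 4: Upper bound.** If $\mathcal N(\kappa)=n\Delta$, then (14) already gives $\phi(w)^2\le C\Delta^2=C\Delta\mathcal N(\kappa)/n$.

Otherwise $\lambda=\kappa\Delta$. Take $t=t_0$, so that $W\asymp n_m$. By (5), $\sigma_t^2-s^2+2\beta_t\sigma_t\ge0$. The left side of (15) is therefore at least $cn_m\sigma_t^2-Cn_m\beta_t\sigma_t$. Young's inequality yields

$$s^2\le2\sigma_t^2\le C\big(\beta_t^2+\mathcal N_+(t)/n_m\big).$$

By (14), $\phi(w)^2\le C\big(B(\kappa)^2+\Delta\mathcal N_+(\kappa)/n\big)$.

**Step 5: Lower bound.** We first choose a small constant $\epsilon_0$. We then take $t=\epsilon t_0$ for a small power of two $\epsilon$.

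Suppose that $\lambda\le\epsilon_0\kappa\Delta$. Then $L(w)\le C\epsilon_0n_m$ by (12). The set $I=\{i:a_i\le1/(2m)\}$ has size of order $n_m$, and $\bar\ell(ma_i,s)\ge1/2$ on it. For small $\epsilon_0$, inequality (6) forces $\mathcal N_+(t)\sigma_t^2\ge cn_m$. Since $\mathcal N_+(t)\le C\epsilon^{-1/\alpha}n_m$, (13) gives

$$c\epsilon^{1/\alpha}\le\sigma_t^2\le s^2+C\epsilon.$$

As $\alpha>1$, a small $\epsilon$ gives $s\ge c$. Thus $\phi(w)^2\ge c\Delta^2$. This suffices, because $B(\kappa)^2$ and $\Delta\mathcal N(\kappa)/n$ are both at most $\Delta^2$.

Suppose instead that $\lambda>\epsilon_0\kappa\Delta$. Then $W\asymp n_m/\epsilon$, with constants independent of $\epsilon$. By $\beta_t\le\sigma_t$ and Young's inequality, for small $\epsilon$ the right side of (15) is at most

$$\tfrac12W\sigma_t^2+C\epsilon^{1-1/\alpha}\mathcal N(\kappa)+C\log n.$$

Taking $\epsilon$ smaller if necessary, we obtain

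$$Ws^2\ge\tfrac12W\beta_t^2+c\mathcal N(\kappa)-C\log n.$$

Lemma A.1 gives $B(t)\ge\epsilon B(\kappa)/2$. With $\epsilon$ now fixed, (14) yields

$$\phi(w)^2\ge c\big(B(\kappa)^2+\Delta\mathcal N(\kappa)/n\big)-C\Delta\log n/n.$$

It remains to remove the logarithmic terms for $\lambda\in\mathcal L_n$. Either $\mathcal N(\kappa)=n\Delta\ge cn^{2/(2+\alpha)}$, or $\kappa^{3/2}\le C\lambda$ and hence $\mathcal N(\kappa)\ge c(\log n)^{4/3}$. In both cases $\log n=o(\mathcal N(\kappa))$. ∎

### A.5. Proofs of Corollaries 3.5 and 3.6 and Theorem 3.7

Write $\kappa_n=\kappa(n,0)$ and $\Delta_n=\Delta(\kappa_n)$. Since $\mathcal N(\kappa_n)=n\Delta_n$, Theorem 3.4 gives $\phi(\hat w_0)\asymp\Delta_n$.

*Proof of the corollaries.* Under Assumption 3.3, we have $T_k\asymp\min(1,tk^\alpha)$. For small $t$, the variance in (3) has the order of $\sum_k\theta_k^2T_k^2$. For the lower bound, note that it is at least $\theta_1^2\sum_k\theta_k^2(T_k-T_1)^2$, and that $T_k\ge2T_1$ for all $k$ beyond a constant. Summing gives

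$$A(t)\asymp t^{\min(2r,1)},\qquad B(t)^2\asymp t^{2\bar r}.$$

There is an additional factor $\log(1/t)$ in $A$ when $r=1/2$, and in $B^2$ when $r=1$.

Let $\nu=0$. For $r<1/2$, we have $B(\kappa)\asymp\Delta\asymp\kappa^r$ and $\kappa\asymp\max\{\lambda^{1/(1+r)},n^{-\alpha/(1+\alpha r)}\}$. This proves part 1.

For $r>1/2$, we have $\Delta\asymp\kappa^{1/2}$ and $\kappa\asymp\bar\lambda^{2/3}$. If also $r\ne1$, then

$$\mathcal E(\hat w_\lambda)^2\asymp\kappa^{2\bar r}+\kappa^{1/2-1/\alpha}/n, \tag{16}$$

which is part 2. Part 3 follows by solving $\Delta_n^2=A(\kappa_n)$ with $\kappa_n\asymp(n\Delta_n)^{-\alpha}$.

For fixed $\nu>0$, we have $\Delta\to\nu$ uniformly on $\mathcal L_n$. By (2), $\mathcal E(\hat w_0)\asymp\nu$ and $\mathcal E(\hat w_\lambda)\asymp\kappa^{2\bar r}/\nu+\kappa^{-1/\alpha}/n$. Minimizing over $\kappa\ge\kappa_n$ proves Corollary 3.6. ∎

*Proof of Theorem 3.7.* Write $\kappa=x\kappa_n$ with $x\ge1$. Every such value is attained by $\lambda=\kappa\Delta(\kappa)$.

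For part 1, there is nothing to prove if $B(\kappa)^2\ge\Delta_n^2/2$. Otherwise, use $\theta_\kappa$ as a candidate in the definition of $A(\kappa_n)$. This gives $\Delta_n^2\le B(\kappa)^2+A(\kappa)/x$, so $\Delta^2\ge x\Delta_n^2/2$. Since $\alpha\ge2$,

$$\Delta\mathcal N(\kappa)/n\ge cx^{1/2-1/\alpha}\Delta_n^2\ge c\Delta_n^2.$$

For part 2, let $\theta\in\mathcal H$. Then $t/b\le A(t)\le t\|\theta\|_{\mathcal H}^2$. By dominated convergence, as $t\to0$,

$$\frac{B(t)^2}{t}\le C\sum_k\frac{\theta_k^2}{\mu_k}\cdot\frac{t\mu_k}{(\mu_k+t)^2}\to0.$$

The squared ratio of the two errors is at most $C\big(xB(\kappa)^2/\kappa+x^{1/2-1/\alpha}\big)$. It tends to zero if $x\to\infty$ slowly enough.

For part 3, minimize (16). The minimum has the stated order and occurs at $\kappa\asymp n^{-2\alpha/(4\alpha\bar r+2-\alpha)}$. This exceeds $\kappa_n$ because $\bar r>1/2$, and it corresponds to $\lambda\asymp\kappa^{3/2}$. ∎

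## B. Extension to the Leaky Hinge Loss

*Proof of Theorem 3.8.* In this proof, put $\Delta=Dt^r$, so that $\lambda=t\Delta$. Until $D$ is fixed, the constants $c,C$ do not depend on it. We have

$$B(t)\le C\Delta/D,\qquad\mathcal N_+(t)\le Cn\Delta/D,\qquad\Delta^2=o(t),\qquad\|\theta_t\|_{\mathcal H}\le\|\theta\|_{\mathcal H}\le R.$$

Let bars denote sample means. The objective is

$$F(w)=L(w)/n-t\big(m\bar a+\langle v,\bar\zeta\rangle\big)+t\Delta\|w\|_{\mathcal H}^2 .$$

W.h.p., $\bar a\in[1/2,1]$. By (7), $|\langle v,\bar\zeta\rangle|\le o(1)\|w\|_{\mathcal H}$ uniformly in $w$.

Take $m_0=c_0/\Delta$ for a small constant $c_0$. By (9) and Lemma A.5 with $d=0$,

$$F(m_0\theta_t)\le C\Delta/c_0-\big(c_0/2-R^2c_0^2-o(1)\big)t/\Delta\le-ct/\Delta.$$

The minimizer $w=\tilde w$ therefore satisfies

$$\Delta\|w\|_{\mathcal H}^2+c/\Delta\le m\bar a+o(1)\|w\|_{\mathcal H}.$$

Since $|m|\le\sqrt b\|w\|_{\mathcal H}$, this gives first $\|w\|_{\mathcal H}\le C/\Delta$ and then $m\asymp1/\Delta$. Hence $\beta_t\le C/D$ and $\mathcal N_+(t)/n_m\le C/D$. For large $D$, the pair $(m,t)$ is $1$-admissible.

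Now use $F(w)\le F(m\theta_t)$. The terms $tm\bar a$ cancel. By (7) and $nt^2\le Cn_m$, the remaining linear term satisfies

$$nt|\langle\delta_t,\bar\zeta\rangle|\le C\sqrt{n_m\mathcal N_+(t)}\,\sigma_t.$$

Lemmas A.4 and A.5, with $d=0$, give

$$n\Delta(\sigma_t^2-s^2)+cn_m\min(s,s^2)\le C\sqrt{n_m\mathcal N_+(t)}\,\sigma_t+Cn_m\beta_t^2+C\log n.$$

Put $H=t\|\delta_t\|_{\mathcal H}^2+\min(s,s^2)$. Dividing by $n_m$ and using (5), we get $H\le CD^{-1/2}(\sigma_t+1)$. On the other hand,

$$\sigma_t\le s+\sqrt t\,\|\delta_t\|_{\mathcal H}+2\beta_t\le H+4.$$

For large $D$, it follows that $H\le1$, and so $s\le1$. Thus $\phi(\tilde w)\le s/m\le C\Delta$. ∎

*Proof of Proposition 3.9.* Let $\epsilon=c_2n^{-\alpha r/(1+\alpha r)}$ and $d=\lceil C_3n\epsilon\rceil$. Choose at least $\exp(cd)$ unit vectors $v_j$, supported on coordinates $2,\dots,d+1$, with pairwise distances at least $1/2$. With $e_1$ the first coordinate vector, put

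$$\theta^{(j)}=\sqrt{1-\epsilon^2}\,e_1+\epsilon v_j.$$

Given $C_3$, a small $c_2$ ensures $\epsilon(d+1)^{\alpha r}\le1$, so all these targets lie in $\Theta_r$. Any two of them disagree with probability at least $\epsilon/(2\pi)$.

Draw $j$ uniformly. Given that the first coordinate of an input equals $g$, its label differs from $\operatorname{sign}(g)$ with probability $\Phi(-|g|\sqrt{1-\epsilon^2}/\epsilon)$. The conditional entropy of the label, averaged over $g$, is therefore at most $C\epsilon$. The inputs are independent of $j$, so the mutual information between $j$ and the sample is at most $Cn\epsilon$. For large $C_3$, Fano's inequality shows that any classifier has error at least $\epsilon/(4\pi)$ with probability at least $1/2$. ∎

## C. Technical Lemmas

**Lemma C.1 (Gaussian concentration; Ledoux & Talagrand, 1991).** If $Z$ is a $U$-Lipschitz function of a standard Gaussian vector, then $P(|Z-EZ|>x)\le2\exp(-x^2/(2U^2))$. This extends to the suprema used above by finite-dimensional approximation.

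**Lemma C.2 (Symmetrization and contraction; Ledoux & Talagrand, 1991).** Let $\zeta_i$ be independent, let $\epsilon_i$ be independent random signs, and let $f_i$ be $1$-Lipschitz functions with $f_i(0)=0$. For any separable set of vectors $\delta$,

$$E\sup_\delta\Big|\sum_i\big[f_i(\langle\delta,\zeta_i\rangle)-Ef_i(\langle\delta,\zeta_i\rangle)\big]\Big|\le4E\sup_\delta\Big|\sum_i\epsilon_i\langle\delta,\zeta_i\rangle\Big|.$$

**Lemma C.3 (Gordon, 1985; in the form of Thrampoulidis et al., 2015).** Let $G\in\mathbb R^{n\times d}$, $h\in\mathbb R^n$ and $h'\in\mathbb R^d$ have independent standard normal entries. Let $p$ and $e$ range over compact subsets of the unit spheres of $\mathbb R^n$ and $\mathbb R^d$, and let $\psi$ be continuous. Then

$$P\Big(\min_p\max_e\,[p^\top Ge+\psi(p)]<0\Big)\le2P\Big(\min_p\max_e\,[\langle h,p\rangle+\langle h',e\rangle+\psi(p)]\le0\Big).$$
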